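\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fus}{\texttt{fus}}
\newcommand{\bdd}{\texttt{bdd}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\p}[1]{\mathtt{#1}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Words Along the Sticky Path:\\ A Chomsky Hierarchy for Existential Rules}
\author{Claude}
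\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a knowledge base entails a path query between two constants depends only on the words that label the paths between them in the chase. We ask which languages of non-empty words arise in this way from first-order rewritable existential rules, when auxiliary predicates are allowed. For sticky rulesets and paths over binary predicates, they are exactly the context-free languages, and a grammar is computable. The label tuples of a conjunction of such paths form a multiple context-free language. Hence conjunctive two-way regular path queries are decidable under sticky rules, even with Presburger constraints on the number of edges of each kind on each path. If edges may carry a third argument, sticky rulesets produce every language in nondeterministic linear time, and only languages in NP. Finally, the path languages of arbitrary finite unification sets are exactly the decidable languages.
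\end{abstract}

\section{Introduction}

\emph{Existential rules} extend a database with background knowledge, and a query is entailed if it holds in all models of the two. For queries preserved under homomorphisms, it suffices to inspect one model, the \emph{chase}. Entailment is undecidable in general. One way to regain decidability for conjunctive queries (CQs) is to require that each of them can be rewritten into a query over the database alone. Rulesets with this property are called \emph{finite unification sets} (\fus) \cite{BLMS}, and \emph{sticky} rulesets \cite{CGP} are a prominent syntactic subclass.

Graph databases call for queries that follow paths of unbounded length, such as \emph{regular path queries} (RPQs) and their conjunctive two-way extension (C2RPQs). Their complexity is known for linear and guarded rules \cite{BBMT}, and they are decidable in the presence of universal models of finite cliquewidth \cite{FLOR}. Our starting point is the work of Ostropolski-Nalewaja and Rudolph \cite{OR}. They show that RPQ entailment is undecidable for \fus{} rulesets, decidable for sticky ones, and undecidable again if paths may run through atoms of higher arity.

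These results say whether a certain language can be tested for intersection with a regular one. It is the set of labels of the paths in the chase, which we call a \emph{path language} once two constants are fixed as endpoints. We ask what this language is: \emph{which languages are path languages of sticky rulesets, and which are path languages of \fus{} rulesets?} We have not found this question in the literature on existential rules. Its analogue for finitely presented infinite graphs is classical \cite{MS,CK}, and it suggests context-free languages when the chase is tree-like. But a sticky chase can contain an infinite grid, and \fus{} is defined without any reference to the shape of the chase.

We prove the following, for languages without the empty word:
\begin{itemize}
\item The path languages of sticky rulesets are exactly the context-free languages, and a grammar is computable (Theorem~\ref{thm:cf}).
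\item For conjunctions of paths, sticky rulesets yield multiple context-free languages (Theorem~\ref{thm:mcf}). Therefore C2RPQs with Presburger constraints on edge counts are decidable under sticky rulesets (Corollary~\ref{cor:count}). The case without constraints is left open in \cite{OR}.
\item The path languages of \fus{} rulesets are exactly the decidable languages (Theorem~\ref{thm:fus}). In particular, rewritings can outgrow any given computable function. Towers of exponentials of any fixed height were reached in \cite{OMCR}.
\item With ternary edges, sticky rulesets yield a class between nondeterministic linear time and NP (Theorem~\ref{thm:ternary}). The \emph{stellar} rulesets of \cite{OR} yield exactly the recursively enumerable languages (Theorem~\ref{thm:stellar}).
\end{itemize}
The last result shows that an auxiliary lemma of \cite{OR} fails in its stated generality. The decidability theorem it serves is correct, and we obtain it without that lemma.

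\section{Preliminaries}

\head{Structures and queries.}
An \emph{instance} is a set of atoms over a finite signature. A \emph{database} is a finite instance whose terms are constants. Binary atoms are called \emph{edges}. We allow constants and equalities in CQs and in their unions (UCQs).

A \emph{letter} is a binary predicate $\p{E}$ or its inverse $\p{E}^-$, where $\p{E}^-(s,t)$ means $\p{E}(t,s)$. For a non-empty word $w=\sigma_1\cdots\sigma_n$ of letters, $w(x_0,x_n)$ denotes the CQ
\[
\exists x_1\ldots x_{n-1}.\ \sigma_1(x_0,x_1)\wedge\dots\wedge\sigma_n(x_{n-1},x_n).
\]
A match of this CQ is a \emph{path} with \emph{label} $w$. Paths may repeat terms.

\subsection{The Chase and Path Languages}

A \emph{rule} has the form $\varphi(\bar x,\bar y)\to\exists\bar z.\,\psi(\bar y,\bar z)$, where the \emph{body} $\varphi$ is a conjunction of atoms and the \emph{head} $\psi$ is a single atom. Rules contain no constants, and $\bar y$ is called the \emph{frontier}. A \emph{knowledge base} (KB) $\K=\pair{\D,\R}$ consists of a database and a finite ruleset. We call a KB sticky, \fus, etc., if its ruleset is.

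A \emph{trigger} is a rule together with a homomorphism from its body into an instance. Applying it adds the head. Each existential variable is then replaced by a \emph{null}, a Skolem term determined by the rule, the variable, and the image of the frontier. We set $\Ch_0=\D$ and obtain $\Ch_{i+1}$ by applying all triggers in $\Ch_i$. The union of these instances is the \emph{chase} $\Ch(\K)$. It is a model of $\K$, and every atom-preserving map from $\D$ into a structure satisfying $\R$ extends to it. So $\K$ entails a query preserved under homomorphisms iff $\Ch(\K)$ satisfies it.

\begin{definition}
For a finite set $\Sigma$ of letters and constants $a,b$ of $\D$, let
\[
L_\Sigma(\K,a,b)=\{\,w\in\Sigma^+\mid \K\models w(a,b)\,\}.
\]
Every set of this form is a \emph{path language} of $\K$.
\end{definition}

Thus, for any language $A\subseteq\Sigma^+$, the KB entails that some path from $a$ to $b$ has a label in $A$ iff $A$ meets $L_\Sigma(\K,a,b)$. The KB may use predicates outside $\Sigma$. When we realize a given language, its letters are taken to be distinct predicates, and no inverses are used.

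\subsection{Rewritable and Sticky Rulesets}

A \emph{rewriting} of a CQ $Q(\bar x)$ under $\R$ is a UCQ $Q'(\bar x)$ such that $\pair{\D,\R}\models Q(\bar a)$ iff $\D\models Q'(\bar a)$, for every database $\D$ and tuple $\bar a$ of its constants. A ruleset is \fus{} if every CQ has a rewriting. Rewritings are then computable, so CQ entailment is decidable \cite{BLMS,KLMT}. A ruleset is \fus{} iff it has \emph{bounded derivation depth} (is \bdd): for every CQ $Q$ there is a $k$ such that, for all $\D$ and $\bar a$, if $Q(\bar a)$ holds in the chase, then it holds in $\Ch_k$ (see \cite{OMCR}).

A \emph{join variable} of a rule is one with more than one occurrence in the body. A ruleset is \emph{sticky} if some argument positions of its predicates can be \emph{marked} so that the following holds in every rule: each join variable, and each variable at a marked position of the body, occurs at a marked position of the head. Sticky rulesets are \fus, and for a fixed sticky ruleset CQ entailment is in NP \cite{CGP}.

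\subsection{From String Rewriting to Rules}

A \emph{system} $T$ over an alphabet $\Gamma$ is a finite set of \emph{productions} $\ell\to r$ with $\ell,r\in\Gamma^+$. We write $u\ell v\Rightarrow urv$ for a rewriting step, and call $T$ \emph{terminating} if there is no infinite sequence of steps. The link between such systems and path constraints is well known \cite{AV,GT,GO}. We need the following version of it.

We regard $\Gamma$ as a set of binary predicates and add a ternary predicate $\p{P}_{\alpha\beta}$ for all $\alpha,\beta\in\Gamma$. It is governed by the \emph{splitting rules} and the \emph{joining rule}:
\begin{gather*}
\p{P}_{\alpha\beta}(x,z,y)\to\alpha(x,z),\qquad \p{P}_{\alpha\beta}(x,z,y)\to\beta(z,y),\\
\alpha(x,z)\wedge\beta(z,y)\to\p{P}_{\alpha\beta}(x,z,y).
\end{gather*}
Call $X\subseteq\Gamma^*$ \emph{closed} if $w\Rightarrow w'$ and $w'\in X$ imply $w\in X$. The structure $\M_T$ has the closed languages as elements. In it, $\gamma(X,Y)$ holds iff $\gamma Y\subseteq X$, and $\p{P}_{\alpha\beta}(X,Z,Y)$ holds iff $\alpha(X,Z)$ and $\beta(Z,Y)$ do.

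The quotient $\{w\mid \gamma w\in X\}$ of a closed language $X$ is closed. By induction on $v\in\Gamma^+$, it follows that $\M_T\models v(X,Y)$ iff $vY\subseteq X$. In particular, $\M_T$ satisfies $r(x,y)\to\ell(x,y)$ for every production $\ell\to r$.

A ruleset \emph{represents} $T$ if it entails all these implications and holds in $\M_T$, for some interpretation of any further predicates.

\begin{lemma}\label{lem:strings}
Let $\R$ represent $T$, let $\D$ be a database over $\Gamma$ with constants $a,b$, and let $w\in\Gamma^+$. Then $\pair{\D,\R}\models w(a,b)$ iff $w\Rightarrow^*u$ for the label $u$ of some path from $a$ to $b$ in $\D$.
\end{lemma}
\begin{proof}
For ``if'', undo the rewriting steps one at a time, using the implications $r(x,y)\to\ell(x,y)$. For ``only if'', let $X_c$ be the set of words that rewrite to the label of a possibly empty path from $c$ to $b$ in $\D$. The map $c\mapsto X_c$ into $\M_T$ preserves the atoms of $\D$, so it extends to the chase. Hence $wX_b\subseteq X_a$. As $X_b$ contains the empty word, $w\in X_a$.
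\end{proof}

\section{Path Languages of Sticky Rulesets}

The main result of this section is the following.

\begin{theorem}\label{thm:cf}
A language $L\subseteq\Sigma^+$ is a path language of a sticky KB iff it is context-free. A grammar for $L_\Sigma(\K,a,b)$ can be computed from the sticky KB $\K$ and from $\Sigma,a,b$.
\end{theorem}

For the easy direction, take a grammar for $L$ in Chomsky normal form with start symbol $S$. Let $\D=\{S(a,b)\}$. Let $\R$ consist of the splitting rules, the rule $A(x,y)\to\exists z.\,\p{P}_{BC}(x,z,y)$ for each production $A\to BC$, and the rule $A(x,y)\to\sigma(x,y)$ for each production $A\to\sigma$. There are no join variables, so $\R$ is sticky. It represents the reversed grammar, and Lemma~\ref{lem:strings} gives $L_\Sigma(\K,a,b)=L$.

For the other direction, we \textbf{\emph{fix a sticky KB $\K=\pair{\D,\R}$, a marking, and $\C=\Ch(\K)$}} for the rest of the section.

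\subsection{Eliminating the Youngest Term}

We may assume that each rule has at most one existential variable. To achieve this, replace $\varphi\to\exists z_1\ldots z_k.\,\psi$ by
\[
\varphi\to\exists z_1.\,\p{Q}_1(\bar y,z_1),\quad
\p{Q}_1(\bar y,z_1)\to\exists z_2.\,\p{Q}_2(\bar y,z_1,z_2),\quad\ldots,\quad
\p{Q}_k(\bar y,\bar z)\to\psi,
\]
with fresh predicates $\p{Q}_i$. In these, mark the positions of the variables that occur at a marked position of $\psi$. This preserves stickiness and all entailments over the old signature.

List the atoms of $\C$ step by step, starting with $\D$. For each atom outside $\D$, fix a trigger that produces it from earlier atoms. The first atom containing a null is its \emph{birth atom}. The nulls are linearly ordered from \emph{older} to \emph{younger} by their birth atoms. All constants are equally old, and older than the nulls.

\begin{definition}
Let $X$ be a finite set of terms of $\C$ that contains all constants of $\D$. An atom of $\C$ is \emph{$X$-safe} if all terms at its marked positions belong to $X$.

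Let $g$ map $X$ into a model $\M$ of $\K$, fixing the constants. An atom $\p{Q}(t_1,\dots,t_k)$ is \emph{imitated} under $g$ if $\M$ contains an atom $\p{Q}(m_1,\dots,m_k)$ with $m_i=g(t_i)$ whenever $t_i\in X$. The map $g$ is \emph{faithful} if all $X$-safe atoms are imitated.
\end{definition}

Restricting a faithful map to a smaller set keeps it faithful. The next lemma says that faithful maps can also be extended, provided we proceed from old to young. It relies on the basic property of stickiness that a term, once joined, is never dropped \cite{CGP}. The birth atom of the younger end of an edge also plays a central role in \cite{OR}.

\begin{lemma}\label{lem:extend}
Let $u$ be a null younger than all terms in $X$. Every faithful map $g$ from $X$ into a non-empty model $\M$ of $\K$ extends to a faithful map on $X'=X\cup\{u\}$.
\end{lemma}
\begin{proof}
Consider an $X'$-safe atom $\alpha$ produced by a trigger $\pair{\rho,\pi}$. By stickiness, the $\pi$-images of the body atoms are $X'$-safe, and $\pi$ maps every join variable into $X'$.

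Suppose that $g$ is already defined on the terms of $X'$ that occur in these images, and that the images are imitated. Pick an imitating atom for each body atom. For a body variable $x$ with $\pi(x)\in X'$, let $\pi'(x)=g(\pi(x))$. Any other body variable has a single occurrence, and we read off its value from the atom picked for that occurrence. Then $\pi'$ maps the body of $\rho$ into $\M$, so it extends to the head. We obtain an atom $\alpha'\in\M$ that has $g(t)$ at every frontier position where $\alpha$ has a term $t\in X'$.

Now go through the $X'$-safe atoms in the listed order.
\begin{itemize}
\item Those before the birth atom of $u$ do not contain $u$. They are $X$-safe, and so they are imitated whatever $g(u)$ will be.
\item If the birth atom $\alpha$ of $u$ is $X'$-safe, the construction above applies, as $u$ does not occur in the image of the body. Let $g(u)$ be the value of the existential variable in $\alpha'$. Then $\alpha'$ imitates $\alpha$. If $\alpha$ is not $X'$-safe, choose $g(u)$ arbitrarily.
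\item For a later atom $\alpha$, the construction applies by induction. A null born in $\alpha$ is younger than $u$, and so it lies outside $X'$. Hence $\alpha'$ imitates $\alpha$.\qedhere
\end{itemize}
\end{proof}

\head{Links.}
A \emph{link} over a finite set $Y$ of variables is a CQ of a restricted form. Its equalities relate variables of $Y$ and constants of $\D$. Each argument of its other atoms is a variable of $Y$, a constant of $\D$, or an existential variable that occurs only once. Up to equivalence, there are finitely many links over $Y$, and they can be listed.

Let $h$ map $Y$ to terms of $\C$, and let $X$ consist of $h(Y)$ and the constants. We define a link $\tp_h(Y)$. It contains all equalities between variables of $Y$ and constants that hold under $h$. It also contains a copy of every $X$-safe atom. In the copy, each term of $X$ is replaced by a variable or constant denoting it, and each occurrence of another term by a fresh existential variable. Only finitely many copies are distinct up to renaming.

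An assignment satisfies $\tp_h(Y)$ in a model of $\K$ iff it equals $g\circ h$ for a faithful map $g$ on $X$. Below, free variables of implications are universally quantified.

\begin{observation}\label{obs:types}
Let $h$ map $Y\cup\{z\}$ to terms of $\C$.
\begin{enumerate}
\item $\K\models\tp_h(\emptyset)$, and $\K\models\tp_h(Y)\to\tp_h(Y')$ for $Y'\subseteq Y$.
\item $\tp_h(Y)$ implies every atom over $Y$ and the constants that $h$ maps into $\C$.
\item If no term of $h(Y)$ is younger than $h(z)$, then $\K\models\tp_h(Y)\to\exists z.\,\tp_h(Y\cup\{z\})$.
\end{enumerate}
\end{observation}
\begin{proof}
The first item holds because $\C$ maps into every model and restrictions of faithful maps are faithful. The second holds because an atom with all its terms in $X$ is $X$-safe. In the third, either $h(z)\in X$ and the same faithful map serves, or Lemma~\ref{lem:extend} applies.
\end{proof}

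\begin{observation}\label{obs:effective}
Given a link $B$ and a CQ $Q$ over the same free variables, it is decidable whether $\K\models B\to Q$.
\end{observation}
\begin{proof}
If $B$ equates distinct constants, the answer is yes. Otherwise, eliminate its equalities, turn its variables into fresh constants, and add its atoms to $\D$. Use a dummy unary fact for a variable that occurs in no atom. What remains is CQ entailment under a sticky ruleset.
\end{proof}

\subsection{The Grammar}

The nonterminals are the links $B(x,y)$ over two variables. The start symbol is $x=a\wedge y=b$. The productions are
\begin{align*}
B&\longrightarrow\sigma &&\text{if }\sigma\in\Sigma\text{ and }\K\models B(x,y)\to\sigma(x,y),\\
B&\longrightarrow B_1B_2 &&\text{if }\K\models B(x,y)\to\exists z.\,B_1(x,z)\wedge B_2(z,y).
\end{align*}
This grammar is computable by Observation~\ref{obs:effective}. So the next lemma completes the proof of Theorem~\ref{thm:cf}.

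\begin{lemma}
The grammar generates $L_\Sigma(\K,a,b)$.
\end{lemma}
\begin{proof}
If $B$ derives $w$, then $\K\models B(x,y)\to w(x,y)$, by induction on the derivation. So every generated word is in the path language.

Conversely, let $h(x_0),\dots,h(x_n)$ be a path from $a$ to $b$ in $\C$ with label $\sigma_1\cdots\sigma_n$. Call a pair $i<j$ \emph{good} if no $h(x_k)$ with $i<k<j$ is older than $h(x_i)$ or older than $h(x_j)$. We show by induction on $j-i$ that, for a good pair, $B_{ij}=\tp_h(\{x_i,x_j\})$ derives $\sigma_{i+1}\cdots\sigma_j$.

For $j=i+1$, use Observation~\ref{obs:types}(2). Otherwise, choose $k$ strictly between $i$ and $j$ with $h(x_k)$ as old as possible. Both $(i,k)$ and $(k,j)$ are good. By items (3) and (1) of Observation~\ref{obs:types}, $B_{ij}\longrightarrow B_{ik}B_{kj}$ is a production.

The pair $(0,n)$ is good because constants are oldest. Finally, $B_{0n}$ is equivalent under $\K$ to the start symbol, so the two have the same productions.
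\end{proof}

\subsection{Conjunctions of Paths}

A \emph{template} is an expression $F=\exists\bar y.\,e_1(s_1,t_1)\wedge\dots\wedge e_m(s_m,t_m)$ with $m\ge1$. The $e_i$ are placeholders called \emph{slots}, the $s_i,t_i$ are variables or constants of $\D$, and every variable occurs in a slot. Filling the slots with words $w_1,\dots,w_m\in\Sigma^+$ gives a CQ $F[\bar w]$.

In a \emph{multiple context-free grammar} \cite{SMFK}, each nonterminal derives tuples with a fixed number of words. A production builds such a tuple by concatenating letters and components of tuples derived by other nonterminals, using each component at most once. The resulting languages are effectively closed under finite-state transductions. Their Parikh images, that is, their sets of letter-count vectors, are effectively semilinear \cite{SMFK}.

\begin{theorem}\label{thm:mcf}
For a sticky KB $\K$ and a template $H$ with $m$ slots and no free variables, one can compute a multiple context-free grammar for
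\[
\{\,w_1\#\cdots\# w_m\mid w_1,\dots,w_m\in\Sigma^+,\ \K\models H[\bar w]\,\}.
\]
\end{theorem}
\begin{proof}
The nonterminals are the pairs $\pair{B,F}$ in which $F$ is a template with at most $2m+1$ slots and $B$ is a link over the free variables of $F$. Up to renaming, there are finitely many. Such a pair derives one word per slot, by the following productions.
\begin{enumerate}
\item[(a)] $\pair{B,e(s,t)}$ derives $\sigma\in\Sigma$ if $\K\models B\to\sigma(s,t)$.
\item[(b)] Suppose that $F$ is $\exists\bar z.\,F_1\wedge\dots\wedge F_r$, up to moving quantifiers and reordering slots, and that $\K\models B\to\exists\bar z.\,B_1\wedge\dots\wedge B_r$. Then $\pair{B,F}$ collects tuples derived by $\pair{B_1,F_1},\dots,\pair{B_r,F_r}$ into one tuple.
\item[(c)] Suppose that $F'$ arises from $F$ by splitting a slot $e(s,t)$ into $e'(s,z)$ and $e''(z,t)$, with $z$ a new bound variable. Then $\pair{B,F}$ takes a tuple derived by $\pair{B,F'}$ and concatenates the words for $e'$ and $e''$.
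\end{enumerate}
The start symbol takes a tuple derived by $\pair{\mathit{true},H}$ and joins its words by $\#$. The grammar is computable by Observation~\ref{obs:effective}. By induction, if $\pair{B,F}$ derives $\bar w$, then $\K\models B\to F[\bar w]$.

For the converse, let $h$ be a match of $Q=H[\bar w]$ in $\C$. View $Q$ as a graph made of $m$ paths. Its variables are the \emph{original} ones of $H$ and the inner vertices of the paths. Order them linearly so that variables with older images come first.

For a non-empty set $W$ of variables, let $\partial W$ be the set of variables outside $W$ that are adjacent to $W$. Cut the $m$ paths at all vertices outside $W$, and keep the parts that contain a vertex of $W$. These parts are the slots of a template $F_W$. Its free variables are $\partial W$, and its bound variables are the original variables in $W$.

If $W$ is connected, then $F_W$ has at most $2m$ slots. Indeed, if some part has both ends outside $W$, then its inner vertices make up all of $W$, and it is the only part. Otherwise every part is an initial or final part of one of the $m$ paths.

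Call $W$ \emph{good} if it is connected and all of $\partial W$ precedes all of $W$. We claim that, for good $W$, the pair $\pair{\tp_h(\partial W),F_W}$ derives the labels of the parts. The proof is by induction on $|W|$.

Let $z$ be the first variable of $W$. Each connected component $W'$ of $W\setminus\{z\}$ is good, because $\partial W'\subseteq\partial W\cup\{z\}$. So the claim holds for it. Next, consider an edge at $z$ that contains no other variable of $W$. Its set $Y$ of variables lies in $\partial W\cup\{z\}$, and its letter is derived by (a) with the link $\tp_h(Y)$.

By Observation~\ref{obs:types}, production (b) combines all these components and edges under the link $\tp_h(\partial W)$, binding $z$. If $z$ is original, the resulting template is $F_W$. Otherwise it is $F_W$ with one slot split at $z$, so it has at most $2m+1$ slots, and (c) applies. This proves the claim.

Finally, each connected component of the set of all variables is good and has empty boundary. One application of (b) combines these components and the edges between constants into $\pair{\mathit{true},H}$.
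\end{proof}

\subsection{Counting Along Paths}

Following \cite{BLLW}, we add arithmetic to path queries. A \emph{counting query} consists of a template without free variables, a regular language $A_i\subseteq\Sigma^*$ for each slot, and a Presburger formula over variables $n_{i,\sigma}$. It holds in an instance if the slots can be matched by paths with labels $w_i\in A_i$ so that the formula is true when $n_{i,\sigma}$ is the number of occurrences of $\sigma$ in $w_i$. An empty label stands for equality of the endpoints.

For example, one can ask for two equally long paths between the same terms, or for a cycle with more $\p{E}$-edges than $\p{F}$-edges. Boolean C2RPQs are the case of a trivial formula.

\begin{corollary}\label{cor:count}
Entailment of counting queries from sticky KBs is decidable.
\end{corollary}
\begin{proof}
Counting queries are preserved under homomorphisms, so we evaluate them in $\C$. Try each set of slots that may receive the empty word. Remove those slots, identify their endpoints, and set their counts to zero. Discard the attempt if it identifies distinct constants. If no slot remains, just evaluate the formula, noting that a match for a variable requires $\C$ to have a term.

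Otherwise, take the language of Theorem~\ref{thm:mcf} for the remaining template. Apply a transduction that checks $w_i\in A_i$ and tags the letters of $w_i$ with $i$. Compute the Parikh image of the result, and test whether it contains a solution of the formula.
\end{proof}

\section{Path Languages of FUS Rulesets}

Rewritability alone imposes no restriction beyond the obvious one.

\begin{theorem}\label{thm:fus}
A language $L\subseteq\Sigma^+$ is a path language of a \fus{} KB iff it is decidable. Predicates of arity at most three suffice.
\end{theorem}

Path languages of \fus{} KBs are decidable because $w(a,b)$ is a CQ. The converse rests on two lemmas. Call a system \emph{suitable} if it is terminating and all its left-hand sides have length two.

\begin{lemma}\label{lem:RT}
Every suitable system $T$ is represented by a \fus{} ruleset $\R_T$ with predicates of arity at most three.
\end{lemma}

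\begin{lemma}\label{lem:TL}
For every decidable $L\subseteq\Sigma^+$, there is a suitable system $T_L$ over an alphabet containing $\Sigma$ and a further symbol $S$ such that, for all $w\in\Sigma^+$:
\begin{enumerate}
\item $w\Rightarrow^*S$ iff $w\in L$ and $|w|\geq2$;
\item $w$ rewrites to no word of $\Sigma^+$ other than itself.
\end{enumerate}
\end{lemma}

Given these, let $\D$ consist of $S(a,b)$ and of $\sigma(a,b)$ for each one-letter word $\sigma\in L$. By Lemma~\ref{lem:strings}, $L$ is a path language of $\pair{\D,\R_{T_L}}$.

\subsection{Ruleset $\R_T$}

The ruleset $\R_T$ consists of the splitting and joining rules, together with
\begin{align*}
r(x,y)&\to\exists z.\,\p{P}_{\alpha\beta}(x,z,y)&&\text{for each production }\alpha\beta\to r,\\
\p{Q}(x_1,\dots,x_k)&\to\p{Node}(x_i)&&\text{for each predicate $\p{Q}$ and each $i\le k$},\\
\p{Node}(x)&\to\exists s.\,\p{Src}(s),\\
\p{Node}(x)&\to\exists t.\,\p{Snk}(t),\\
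\p{Src}(s)\wedge\p{Node}(x)&\to\gamma(s,x)&&\text{for each }\gamma\in\Gamma,\\
\p{Node}(x)\wedge\p{Snk}(t)&\to\gamma(x,t)&&\text{for each }\gamma\in\Gamma.
\end{align*}
It represents $T$. In $\M_T$, let $\p{Node}$ hold everywhere, $\p{Src}$ at $\Gamma^*$ only, and $\p{Snk}$ at $\emptyset$ only.

The source and the sink satisfy, at no cost, every part of a query that does not lie on a path between named terms. Loops and pendant edges serve a similar purpose in \cite{OMCR}. Two difficulties remain. Queries may branch and contain cycles, and a database may declare arbitrary constants to be sources or sinks. We handle both by a termination argument for graphs.

\subsection{Nets}

A \emph{net} is a finite, strongly connected, directed multigraph with edge labels from $\Gamma$ and a distinguished vertex $\star$. The other vertices are \emph{inner}. Each inner vertex has degree at least two. We use four operations, each of which turns a net into a net.
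\begin{itemize}
\item \emph{Grounding} identifies an inner vertex with $\star$.
\item \emph{Pruning} passes to a subgraph that is a net.
\item \emph{Folding} takes two distinct, equally labelled non-loop edges that both enter, or both leave, an inner vertex. It identifies them, and their other endpoints too.
\item \emph{Rewriting} takes an inner vertex of degree two, whose edges form a path with label $\alpha\beta$, and a production $\alpha\beta\to r$. It replaces this path by a fresh one with label $r$.
\end{itemize}
A \emph{round} is a finite sequence of operations that contains exactly one rewriting.

\begin{lemma}\label{lem:nets}
For each net, there is a bound on the number of successive rounds that can be applied to it.
\end{lemma}
\begin{proof}
Let $\|w\|$ be the maximal number of successive rewriting steps from the word $w$. It is finite by termination and K\H{o}nig's lemma. It decreases with each step, and $\|uv\|\ge\|u\|+\|v\|$.

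An \emph{excursion} is a non-empty path from $\star$ to $\star$ with only inner vertices in between. A \emph{cover} is a finite family of excursions that together use every edge. Covers exist by strong connectivity. The \emph{weight} of a net is the minimum, over its covers, of the sum of $\|w\|$ over the labels $w$ of the excursions. Its \emph{excess} is the sum of $\deg(v)-2$ over its inner vertices $v$. We compare pairs (excess, weight) lexicographically.

Grounding removes a non-negative summand from the excess. Folding lowers the summand of the shared vertex by one. At the other endpoints, it raises the excess by one if they are distinct inner vertices, and does not raise it otherwise. So neither operation raises the excess. Neither raises the weight, since the images of the excursions of a cover, cut at $\star$, form a cover again.

Pruning does not raise the excess. If it keeps the excess, then every surviving inner vertex keeps all its edges. An excursion that uses a surviving edge then survives entirely. So the weight does not rise.

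Rewriting keeps the excess. An excursion through the removed vertex traverses the whole $\alpha\beta$-path on each visit, and every cover contains such an excursion. Rerouting these excursions gives a cover of smaller weight.

Thus each round decreases the pair, and there is no infinite sequence of rounds. A round adds a bounded number of edges, so from a given net it has finitely many outcomes up to isomorphism. K\H{o}nig's lemma gives the bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:RT}}

We show that $\R_T$ is \bdd. Let $\D$ be any non-empty database over its signature, and let $\C$ be the chase.

\head{Ranks.}
The rules with heads $\p{Src}$ and $\p{Snk}$ create one null each, $s^*$ and $t^*$, by step 2. These two nulls and the constants are the \emph{anchors}, and they have \emph{rank} 0. Only anchors satisfy $\p{Src}$ or $\p{Snk}$.

The rank of any other term $z$ is the step at which it appears. It does so in an atom $\p{P}_{\alpha\beta}(x,z,y)$, because of a production $\alpha\beta\to r$ and an $r$-path from $x$ to $y$ through terms of smaller rank. We call $\alpha(x,z)$ and $\beta(z,y)$ the \emph{birth edges} of $z$.

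An edge is \emph{free} if it starts at a term satisfying $\p{Src}$ or ends at one satisfying $\p{Snk}$. All possible free edges between terms of $\C$ are present. Every edge of $\C$ is free, joins two constants, or is a birth edge. This is because splitting an atom obtained by the joining rule yields nothing new.

Terms of rank at most $k$ are present by step $k+2$ and satisfy $\p{Node}$ by step $k+3$. Hence all edges of $\C$ between them are present by step $k+4$. This gives the following.

\begin{observation}\label{obs:ranks}
All atoms of $\C$ over terms of rank at most $k$ lie in $\Ch_{k+5}$. If $\alpha\beta\to r$ is a production and an $r$-path from $x$ to $y$ uses only such terms, then there is an $\alpha\beta$-path from $x$ to $y$ whose middle term has rank at most $k+5$.
\end{observation}

\head{Patterns.}
A \emph{pattern} is a finite $\Gamma$-labelled directed multigraph whose vertices are anchors and variables. A \emph{match} is a homomorphism into $\C$ that fixes the anchors. Its rank is the largest rank that it uses. Given a pattern with a match $h$, we \emph{simplify} it in three steps:
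\begin{enumerate}
\item replace every variable that $h$ maps to an anchor by that anchor;
\item delete all edges that $h$ maps to free edges;
\item delete, with their edges, all variables that now lie on no directed path from an anchor to an anchor.
\end{enumerate}
Identifying all anchors of a simplified pattern into one vertex $\star$ gives a net, its \emph{outline}. The outline of the empty pattern is $\star$ alone.

Every match of the simplified pattern yields a match of the original one, of the same rank. To see this, consider the variables deleted in step~3. Send those from which no anchor is reachable to $t^*$. Send the others, which are not reachable from an anchor, to $s^*$. Every edge deleted in step~3 then ends at $t^*$ or starts at $s^*$, so it is present. An edge deleted in step~2 is free on account of an anchor at one of its ends, so it is present wherever the other end is sent.

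\begin{lemma}\label{lem:rank}
If the outline of a simplified pattern admits at most $d$ successive rounds, then the pattern has a match of rank at most $5d$.
\end{lemma}
\begin{proof}
We use induction on $d$. Let $h$ be the match used for simplification. If there are no variables, $h$ has rank 0. Otherwise, choose a variable $z$ for which $h(z)$ has maximal rank.

Each edge at $z$ is mapped to a birth edge. By maximality, it is a birth edge of $h(z)$. Let these be $\alpha(x,h(z))$ and $\beta(h(z),y)$, created by the production $\alpha\beta\to r$. So $z$ has no loop. Its incoming edges have label $\alpha$ and sources mapped to $x$. Its outgoing edges have label $\beta$ and targets mapped to $y$. There is at least one edge of each kind.

Identify all the incoming edges, and all the outgoing edges, together with their endpoints. Replace the resulting $\alpha\beta$-path by a fresh $r$-path. Extend $h$ along the $r$-path that caused the birth of $h(z)$, and simplify again.

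On outlines, this is a sequence of foldings, one rewriting, groundings and a pruning, so it is a round. Hence $d\ge1$, and by induction the new pattern has a match of rank at most $5(d-1)$. Undo the simplification, and use Observation~\ref{obs:ranks} to find a value for $z$.
\end{proof}

Now let $Q$ be a CQ with $n$ atoms, its equalities eliminated, and let $h$ be a match of $Q(\bar a)$ in $\C$. Replace the variables mapped to anchors by those anchors. Replace each ternary atom by its two edges, and drop the unary atoms. After simplification, we have a pattern with at most $2n$ edges. There are finitely many nets of that size. So Lemma~\ref{lem:nets} gives a bound $d$ on their rounds that depends only on $T$ and $n$.

By Lemma~\ref{lem:rank}, there is a match of rank at most $5d$. Send any variable that lies on no edge to $t^*$. The ternary atoms of $Q$ then hold by the joining rule. The unary ones hold because $\p{Node}$ holds everywhere and the anchors have not moved. By Observation~\ref{obs:ranks}, $Q(\bar a)$ holds in $\Ch_{5d+5}$. This proves Lemma~\ref{lem:RT}.\qed

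\subsection{Proof of Lemma~\ref{lem:TL}}

The system must terminate on all words, including meaningless ones. Machines that halt from all configurations go back to Davis \cite{Davis}, and separate alphabets on the two sides of a head to Huet and Lankford \cite{HL}. We give a direct construction.

\head{Snapshots.}
Let $M$ be a deterministic Turing machine that decides $L$ on one tape, infinite to the right. A left move on the first cell leaves the head in place. A \emph{snapshot} is a word $1^i0^j\#c$, where $c$ is a sequence of two-track cells. The upper track holds a word of $\Sigma^+$ followed by blanks. The lower track holds an arbitrary configuration of $M$, with the state written in one cell. Snapshots form a regular language over an alphabet $\Lambda$ disjoint from $\Sigma$.

We define a partial function $\theta$ on $\Lambda^*$, whose domain is the set of snapshots with a non-halting state.
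\begin{itemize}
\item If $i>0$, it returns $1^{i-1}0^{j+1}\#c'$. Here $c'$ arises from $c$ by appending a blank cell and performing one step of $M$.
\item If $i=0$, it returns $1^{j+1}\#c'$. Here $c'$ arises by resetting the lower track to the initial configuration for the word on the upper track.
\end{itemize}
No word admits infinitely many applications of $\theta$. Indeed, after the first reset, $M$ is run on a proper input with ever larger time budgets, and it halts on that input.

A deterministic finite transducer computes $\theta$ in one pass from left to right, delaying its output by one cell. Let $q_0$ be its initial state. It ends in a \emph{continuing} state $q$ iff $\theta$ is defined, and then emits a final word $v_q$. It ends in an \emph{accepting} state iff its input is a snapshot in which $M$ has accepted.

\head{Productions.}
The alphabet of $T_L$ has four disjoint parts:
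\begin{itemize}
\item the letters of $\Sigma$;
\item the \emph{left} symbols, $\lm$ and a copy $\overline{c}$ of each $c\in\Lambda$;
\item the \emph{right} symbols, $\rmk$ and the symbols of $\Lambda$;
\item the \emph{heads}, $I,B,E,S$ and the states of the transducer.
\end{itemize}
Let $[\sigma]$ be the cell with $\sigma$ on both tracks, and $[\sigma]_0$ the same cell carrying the initial state of $M$. For $\sigma,\tau\in\Sigma$, the \emph{loading} productions are
\[
\sigma\tau\to\lm\,\overline{\#}\;\overline{[\sigma]_0}\,I\,\tau,\qquad
I\sigma\to\overline{[\sigma]}\,I,\qquad
I\sigma\to\overline{[\sigma]}\,B\,\rmk .
\]
For $c\in\Lambda$, the \emph{working} productions are
\begin{align*}
\overline{c}\,B&\to B\,c, & q\,c&\to\overline{v}\,q'&&\text{if $q$ reads $c$, emits $v$ and moves to $q'$},\\
\lm\,B&\to\lm\,q_0, & q\,\rmk&\to\overline{v_q}\,B\,\rmk&&\text{if $q$ is continuing},\\
\overline{c}\,E&\to E, & q\,\rmk&\to E&&\text{if $q$ is accepting},\\
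\lm\,E&\to S.
\end{align*}

\head{Termination.}
Loading lowers the number of letters from $\Sigma$, and working preserves it. So an infinite derivation would eventually use only working productions.

The \emph{territory} of a head consists of the head, the maximal block of left symbols before it, and the maximal block of right symbols after it. A working production acts inside one territory and leaves the others unchanged. So one head would make infinitely many steps within its own territory. It would have to sweep back and forth forever between an occurrence of $\lm$ and an occurrence of $\rmk$. This applies $\theta$ infinitely often to the word between them, which is impossible.

\head{Correctness.}
Let $w\in\Sigma^+$. Only the first loading production applies to $w$. It creates a head, and all other productions preserve the number of heads. This gives item~2.

In a derivation of $S$, that production is used exactly once. Moreover, no letter of $\Sigma$ may remain when the head ceases to be $I$, as it could never be removed. So $|w|\ge2$, and the derivation first loads all of $w$. It reaches $\lm\,\overline{z}\,B\,\rmk$, where $z$ is the snapshot with $i=j=0$ and the initial configuration for $w$. From there on it is deterministic and iterates $\theta$ on $z$. It reaches $S$ iff $M$ accepts $w$. Since every $w$ with $|w|\ge2$ can be loaded in this way, item~1 follows.\qed

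\subsection{Two Consequences}

Apply Theorem~\ref{thm:fus} to the set of words $\sigma^n\tau^k$, with $n,k\ge1$, such that the $n$-th Turing machine halts on the empty input within $k$ steps. We get a fixed \fus{} KB for which entailment of the RPQs $\sigma^n\tau^*(a,b)$ is undecidable. This also shows that arity three is needed. With single heads and arity at most two, \fus{} rulesets have decidable RPQ entailment \cite{FLOR}.

\begin{corollary}
For every computable $f\colon\mathbb{N}\to\mathbb{N}$, there is a \fus{} ruleset under which, for all $n\ge2$, every rewriting of $\sigma^n(x,y)$ has a disjunct with at least $f(n)$ atoms.
\end{corollary}
\begin{proof}
Build the system from a machine that accepts $\sigma^n$ after at least $f(n)$ steps. Each simulated step appends a cell, so $\sigma^n\Rightarrow^*u$ for some $u$ with $|u|\ge f(n)$. Let $\D$ be a simple path from $a$ to $b$ with label $u$. By Lemma~\ref{lem:strings}, $\D$ and the rules entail $\sigma^n(a,b)$, and no proper subset of $\D$ suffices. So some disjunct matches $\D$, and this match uses every atom of $\D$.
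\end{proof}

\section{Beyond Context-Free Languages}

Theorem~\ref{thm:cf} uses two facts: an edge contains no terms besides its endpoints, and joined terms are never dropped. We now give up each of them in turn.

\subsection{Ternary Edges}

In the higher-arity path queries of \cite{OR}, an atom $\sigma(s,t,\bar u)$ counts as a $\sigma$-edge from $s$ to $t$. Path languages are then defined as before. Undecidability is shown there with edges of arity up to five.

\begin{theorem}\label{thm:ternary}
With edges of any arity, every path language of a sticky KB is in NP. With ternary edges, every $L\subseteq\Sigma^+$ accepted by a nondeterministic multitape Turing machine in linear time is a path language of a sticky KB.
\end{theorem}
\begin{proof}
The upper bound holds because $w(a,b)$ is a CQ of size linear in $|w|$ and the KB is fixed.

For the lower bound, $L$ is accepted by a nondeterministic multitape machine that reads one letter per step \cite{BG}. Replace each tape by two stacks, giving $k$ stacks. We may assume that each step performs exactly one push or pop and that acceptance is by state. For this, group stack symbols into blocks, keep the top few blocks of each stack in the finite control, and serve the stacks in rotation. Flag the lowest block of each stack to detect emptiness, and let idle steps push onto a spare stack.

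Let $\D=\{\p{Stack}(o),\ \p{Conf}_{q_0}(a,o,\dots,o),\ \p{End}(b)\}$, where $q_0$ is the initial state. The rules
\[
\p{Stack}(u)\to\exists v.\,\p{Push}_\gamma(u,v),\qquad \p{Push}_\gamma(u,v)\to\p{Stack}(v)
\]
create exactly one term for each stack content. Consider a transition $\delta$ from $q$ to $q'$ that reads $\sigma$ and pushes or pops $\gamma$ on stack $i$. Let $(y,y')$ stand for $(u,v)$ if it pushes, and for $(v,u)$ if it pops. Add the rules
\begin{align*}
\p{Conf}_q(z,\bar x)\wedge\p{Push}_\gamma(u,v)&\to\exists z'.\,\p{Try}_\delta(z,z',\bar x,y,y'),\\
\p{Try}_\delta(z,z',\bar x,y,y')&\to\p{Conf}_{q'}(z',x_1,\dots,x_{i-1},y',x_{i+1},\dots,x_k),\\
\p{Try}_\delta(z,z',\bar x,x_i,y')&\to\sigma(z,z',x_i),\\
\p{Try}_\delta(z,z',\bar x,x_i,y')\wedge\p{End}(e)&\to\sigma(z,e,x_i)\qquad\text{if $q'$ is accepting.}
\end{align*}
The only join variable is $x_i$ in the last two rules, and predicates of $\Sigma$ occur in no body. Marking their third positions shows stickiness.

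Each term is the first argument of at most one $\p{Conf}$-atom, so it names at most one configuration. A $\p{Try}$-atom guesses the old and the new content of stack $i$. It yields an edge iff the guess of the old content is right. No edge leaves $b$. Hence the labels of the paths from $a$ to $b$ are exactly the non-empty words with an accepting run.
\end{proof}

By padding, some of these languages are NP-complete. The construction is effective, and emptiness is undecidable for linear-time machines. So higher-arity path queries are undecidable under sticky rulesets already with ternary edges. The auxiliary predicates used here have larger arity.

\subsection{Stellar Rulesets}

A ruleset is \emph{stellar} \cite{OR} if each rule has at most one join variable, and that variable is in the frontier. A later rule may drop the joined term.

\begin{theorem}\label{thm:stellar}
A language $L\subseteq\Sigma^+$ is a path language of a stellar KB iff it is recursively enumerable.
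\end{theorem}
\begin{proof}
Every path language can be enumerated by running the chase. Conversely, $L$ has a grammar, with start symbol $S$, in which both sides of each production have length one or two. To get one, take the Kuroda normal form with erasing productions, and replace $A\to\varepsilon$ by $XA\to X$ and $AX\to X$ for all symbols $X$. Let $T$ be the reversed grammar.

Write $\pair{v}(x,z,y)$ for $v(x,y)$ if $|v|=1$, and for $\p{P}_v(x,z,y)$ if $|v|=2$. Take the splitting and joining rules, and the rule $\pair{r}(x,u,y)\to\exists z.\,\pair{\ell}(x,z,y)$ for each production $\ell\to r$ of $T$. This ruleset is stellar and represents $T$. Apply Lemma~\ref{lem:strings} with $\D=\{S(a,b)\}$.
\end{proof}

\head{A correction.}
A lemma in Section~4 of \cite{OR} states that under any stellar ruleset, every non-entailed RPQ has a finite countermodel. This cannot hold as stated. Take an undecidable $L$ in Theorem~\ref{thm:stellar}, and add facts $\p{In}(a,a)$ and $\p{Out}(b,b)$ over new predicates. The Boolean RPQ $\exists x,y.\,(\p{In}\,w\,\p{Out})(x,y)$ is entailed iff $w\in L$. Searching for finite countermodels would then enumerate the complement of $L$, a contradiction. The lemma is applied in \cite{OR} only to rulesets that are also sticky, and the decidability result derived from it follows from Corollary~\ref{cor:count}.

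\section{Conclusion}

Path languages place classes of existential rules in the classical hierarchy of formal languages. Sticky rulesets give the context-free languages, \fus{} rulesets the decidable ones, and stellar rulesets the recursively enumerable ones. This explains the contrast found in \cite{OR}: one can test whether a context-free language meets a regular one, while for a decidable language one cannot. It also lets results about context-free languages be applied to sticky rulesets, as we did with Parikh images.

Some questions remain:
\begin{itemize}
\item Is every path language of a KB with a universal model of finite cliquewidth context-free? That model need not be the chase, and our grammar does not apply to it.
\item Which class, between nondeterministic linear time and NP, do sticky rulesets give with higher-arity edges? Does it grow with the arity beyond three?
\item What is the complexity of counting queries under sticky rulesets? We have made no attempt to keep our grammars small.
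\end{itemize}

\end{document}
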